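\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\de}{\mathop{}\!\mathrm{d}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}_\varphi}
\newcommand{\Vm}{\mathcal{V}_\varphi^{\mathrm{meas}}(D)}
\newcommand{\Va}{\mathcal{V}_\varphi^{\mathrm{atom}}(D)}
\newcommand{\Bs}{B^{s}_{1,1}}
\newcommand{\eps}{\varepsilon}

\title[Sparse RBF networks and Besov spaces]{Sparse RBF networks and Besov spaces: an elementary proof of the equivalence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shallow radial basis function (RBF) networks with variable centers and radii generate two function spaces, one defined by measures and one by atoms. Shao, Pieper and Tian proved that, on a bounded Lipschitz domain $D$, both equal the Besov space $\Bs(D)$. We give a short proof that starts from the definition of the Besov norm by differences. The representing measure is built by residual correction along a geometric sequence of radii, and its mass is bounded by summing one recursive inequality. The proof uses no extension theorem, Littlewood--Paley theory, Fourier multiplier estimate or embedding theorem. It also replaces the Fourier hypotheses on the kernel by the weaker condition that its integral be nonzero.
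\end{abstract}

\maketitle

\section{Introduction}

A shallow network trained with an $\ell_1$ penalty on its outer weights is regularized, in the limit of infinite width, by the norm of a Banach space \cite{bach,siegel}. Identifying that space with a classical smoothness space tells us which functions the network represents at finite cost. This matters for solvers of partial differential equations (PDEs), where the smoothness of the solution is often known beforehand.

Shao, Pieper and Tian introduced a sparse RBF network for nonlinear PDEs in \cite{spt25} and identified its space in \cite[Theorem~3]{spt26}: for a broad class of kernels, it is $\Bs(D)$. The main step is to write a given Besov function as a superposition of kernels. They extend the function to $\R^d$, split it into Littlewood--Paley blocks, and divide each block, on the Fourier side, by the transform of a dilated kernel. This rests on the extension theorem for Lipschitz domains and on the equivalence of the difference and Fourier definitions of Besov spaces \cite{rychkov,triebel}. It also needs an $L^1$ multiplier bound for the quotient, for which the transform of the kernel is assumed to be smooth.

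It is natural to ask whether the kernel has to be inverted at all. \textit{We show that it is enough to convolve the residual with narrower and narrower kernels.} The error left at one level is passed to the next, and the errors sum geometrically. The argument runs directly on $D$ and uses only textbook real and functional analysis.

\subsection{Related studies}

\subsubsection{Besov spaces and superpositions of kernels}
The closest work is \cite[Appendix~A]{spt26}, which adapts an argument of \cite{spt25}. We know of no other proof of the theorem in that generality. We keep its cycle of three embeddings. For the two easier embeddings we also keep its ideas, namely Bochner integration for one and scaling with Fatou's lemma for the other, and only shorten the arguments. The new part is the proof of the main embedding. Earlier results connecting Gaussian superpositions with Besov spaces use wavelets; see Meyer's hump algebra \cite[Section~6.7]{meyer} and the approximation theorems of Hangelbroek and Ron \cite{hr}.

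\subsubsection{Multilevel kernel methods}
Residual correction with shrinking kernels is the multilevel method of Floater and Iske \cite{fi}. Wendland \cite{wendland} analyzed it for interpolation in Sobolev spaces on bounded domains, and Hubbert and Levesley \cite{hl} for Gaussian convolution of periodic functions. We borrow the iteration and use it to bound the total mass of the outer weights. Each of our corrections includes a Steklov mean taken along an interior cone. Such means are classical; see Johnen and Scherer \cite{js}. We prove the two estimates that we need for them.

\subsubsection{Kernels with nonzero integral}
A nonzero integral is known to be enough in several neighboring problems. Bui and Laugesen \cite{bl} synthesize $L^p$ from translates and dilates of such a function, under a mild size condition. Caravenna and Zambotti \cite[Theorem~12.4]{cz} characterize negative H\"older spaces by one test function with nonzero integral, which is a dual counterpart of our problem for smooth, compactly supported kernels on $\R^d$. Otto and Weber \cite{ow} compare two Schwartz mollifiers through an expansion along scales with a small common ratio, a device that we use as well. No result from these works is invoked below.

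\subsection{Organization of the manuscript}
Section~\ref{sec:net} recalls the network, and Section~\ref{sec:spaces} defines the spaces and states the theorem. Section~\ref{sec:method} describes the construction and compares it with the earlier one. Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\medskip
\noindent\textit{Summary of Contributions.}
\begin{itemize}
\item We prove the equivalence theorem of \cite{spt26} from the definitions, without quoting any result on Besov spaces.
\item The proof covers every case of that theorem, including integer $s$, $p=\infty$, slowly decaying kernels and an arbitrarily small maximal radius.
\item At no extra cost, it removes radial symmetry and the regularity of the Fourier transform from the hypotheses, and admits the endpoint $s=d(1-1/p)$ when $p>1$.
\end{itemize}

\section{Network Architecture}
\label{sec:net}

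We follow the notation of \cite{spt26}, except that the kernel $\phi$ is a real function on $\R^d$ instead of a radial profile. Fix $s>0$ and $\sigma_{\max}>0$, and put $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$. The feature with center $y$ and radius $\sigma$ is
\[
\varphi(x;\omega)=\sigma^{s}\phi_\sigma(x-y),\qquad \omega=(y,\sigma)\in\Omega=\R^d\times(0,\sigma_{\max}].
\]
A finite network is a sum $\sum_{n=1}^N c_n\varphi(\cdot;\omega_n)$. Let $M(\Omega)$ denote the finite signed Radon measures on $\Omega$ with the total variation norm. Each $\mu\in M(\Omega)$ defines an integral network
\[
u_\mu(x)=\int_\Omega\varphi(x;\omega)\de\mu(\omega).
\]
If $\phi\in L^1(\R^d)$, Tonelli's theorem shows that this integral converges absolutely for almost every $x$, and that
\begin{equation}\label{eq:synthesis}
\norm{u_\mu}_{L^1(\R^d)}\le\sigma_{\max}^s\norm{\phi}_{L^1(\R^d)}\norm{\mu}_{M(\Omega)}.
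\end{equation}
We identify functions that agree almost everywhere.

\section{Kernels and Function spaces}
\label{sec:spaces}

Let $D\subset\R^d$ be a bounded Lipschitz domain and let $X=L^p(D)$, $1\le p\le\infty$. Write $\cA$ for the set of finite networks with $\sum_n|c_n|\le1$, and $\overline{\cA}$ for its closure in $X$. The spaces $\Vm$ and $\Va$ consist of the functions on $D$ for which, respectively,
\[
\norm{u}_{\Vm}=\inf\bigl\{\norm{\mu}_{M(\Omega)}:u_\mu=u\text{ on }D\bigr\},\qquad
\norm{u}_{\Va}=\inf\bigl\{\lambda>0:u\in\lambda\overline{\cA}\bigr\}
\]
is finite.

From now on, $\norm{\cdot}_D$ and $\norm{\cdot}_{\R^d}$ denote the norms of $L^1(D)$ and $L^1(\R^d)$. Let
\[
\Delta_h^nf(x)=\sum_{k=0}^n(-1)^{n-k}\binom nk f(x+kh).
\]
Define $\Delta^n_{h,D}f(x)$ to be this sum if $x,x+h,\dots,x+nh\in D$, and zero otherwise. (The proof is the same if one requires the whole segment to lie in $D$.) The modulus of smoothness
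\[
w_n(f,t)=\sup_{|h|\le t}\norm{\Delta_{h,D}^nf}_D
\]
is a seminorm in $f$ and is nondecreasing in $t$. With $m=\lfloor s\rfloor+1$, the space $\Bs(D)$ is defined, as in \cite{spt26}, by the norm
\begin{equation}\label{eq:besov}
\norm{u}_{\Bs(D)}=\norm{u}_D+\int_0^1t^{-s-1}w_m(u,t)\de t.
\end{equation}
The same formula with $\R^d$ in place of $D$ defines $\Bs(\R^d)$. The triangle inequality and the identity $\Delta_h^{2m}=\Delta_h^m\Delta_h^m$ give
\begin{equation}\label{eq:moduli}
w_m(f,t)\le2^m\norm{f}_D,\qquad w_{2m}(f,t)\le2^mw_m(f,t).
\end{equation}

\begin{assumption}\label{assu}
The kernel satisfies:
\begin{enumerate}
\item $\phi$ is continuous and belongs to $L^p(\R^d)\cap\Bs(\R^d)$;
\item $\int_{\R^d}\phi\de x\ne0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:assu}
Assumption~1 of \cite{spt26} concerns radial kernels. It consists of (1) together with the conditions that $\widehat\phi\in W^{k,1}(\R^d)$ for some $k>d$ and that $\widehat\phi\ge c>0$ on a ball about the origin. The last condition gives $\widehat\phi(0)\neq0$, which is (2).
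\end{remark}

\noindent\textbf{Example} (\textit{Logarithmic tail}). The kernel
\[
\phi(x)=(2+|x|^2)^{-d/2}\bigl(\log(2+|x|^2)\bigr)^{-2}
\]
is positive and bounded, and it is integrable together with all its derivatives. Hence it satisfies Assumption~\ref{assu} for every $s$ and $p$. It is not covered by \cite{spt26}, because $\widehat\phi\in W^{k,1}(\R^d)$ would force $\phi(x)=O(|x|^{-k})$.

\medskip
By Remark~\ref{rem:assu}, the following statement contains \cite[Theorem~3]{spt26}, where $s>d(1-1/p)$ is assumed. It is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm}
Suppose that $D\subset\R^d$ is a bounded Lipschitz domain, that $X=L^p(D)$ with $1\le p\le\infty$, and that $s>0$ satisfies
\[
s\ge d\Bigl(1-\frac1p\Bigr).
\]
Under Assumption~\ref{assu}, we have $\Vm=\Va=\Bs(D)$ with equivalent norms.
\end{theorem}

\section{Construction of the Representing Measure}
\label{sec:method}

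\subsection{Residual correction}
Normalize the kernel so that $\int\phi=1$. Let $P_t$ be a mollifier of width $t$ and order $2m$ that samples a function only inside $D$. Given $u\in\Bs(D)$ and small numbers $q,\eps>0$, set
\[
r_0=u,\qquad r_{j+1}=r_j-\phi_{\eps q^j}*P_{q^j}r_j\quad\text{on }D.
\]
The $j$th correction is already an integral network, and its mass is at most a constant times $q^{-js}\norm{r_j}_D$. So it suffices to bound $\sum_jq^{-js}\norm{r_j}_D$.

The residual $r_{j+1}$ has three sources. The first is the roughness of $u$ at scale $q^j$, which the Besov norm measures. The second is the roughness of the earlier corrections at that scale, which is small when $q$ is small. The third is the blur caused by $\phi$, which is small when $\eps$ is small. The last two can therefore be absorbed.

The order $2m$ is what allows this. Through the second source, the correction at level $j-1$ first affects $r_{j+1}$. Over these two levels the weight grows by $q^{-2s}$, while the mollifier gains $q^{2m}$.

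\subsection{Comparison with the Fourier argument}
Table~\ref{tab} lists the tools in the two proofs. The results quoted from \cite{triebel} in the earlier proof are neither used nor reproved as intermediate steps in ours.

\begin{table}[ht]
\centering\small
\caption{Tools used in the two proofs}\label{tab}
\begin{tabular}{lll}
\hline\hline
\textbf{Task}&\textbf{Proof in \cite{spt26}}&\textbf{Present proof}\\
\hline
Treat the boundary&Besov extension theorem&Average inside a cone\\
Separate the scales&Littlewood--Paley characterization&Definition \eqref{eq:besov}\\
Introduce the kernel&Fourier division, $L^1$ multiplier bound&Geometric series\\
Pass from measures to atoms&Bochner integral, simple functions&Bochner integral, convexity\\
Pass to the closure&Compact embedding, Fatou's lemma&Fatou's lemma\\
\hline\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}

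The proof explains why the space does not depend on the kernel. To represent every Besov function, the network needs only that a multiple of $\phi$ generate an approximate identity. The Besov regularity of $\phi$ is used only in the reverse direction, to keep the features bounded in $\Bs$.

The measure that we construct depends linearly on $u$. Moreover, the scaling bound \eqref{eq:scaling} below and Tonelli's theorem show that $\mu\mapsto u_\mu$ is bounded from $M(\Omega)$ to $\Bs(\R^d)$. Thus $u\mapsto u_\mu$ is a bounded linear extension operator for $\Bs(D)$. The extension theorem with which the earlier proof begins is a consequence of this one.

\appendix
\section{Proof of Theorem~\ref{thm}}
\label{app:proof}

We construct the mollifier and then prove three embeddings. Constants $C$ depend only on $d,s,D,\phi$ and $\sigma_{\max}$.

\begin{lemma}\label{lem:mollifier}
There are linear maps $P_t\colon L^1(D)\to C_c^\infty(\R^d)$, $0<t\le1$, such that
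\begin{align}
\norm{f-P_tf}_D&\le Cw_{2m}(f,t),\label{eq:J}\\
\norm{\Delta_h^nP_tf}_{\R^d}&\le C(|h|/t)^n\norm{f}_D\qquad(h\in\R^d,\ 0\le n\le2m).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
For each $x_0\in\overline D$ there are an open neighborhood $U$ of $x_0$ and a nonempty open subset $Z$ of the unit ball such that
\begin{equation}\label{eq:cone}
x+\tau z\in D\qquad\text{for }x\in U\cap D,\ z\in Z,\ 0\le\tau\le2m.
\end{equation}
For $x_0\in D$, take small balls about $x_0$ and $0$. Near $x_0\in\partial D$, the domain is $\{x_d>g(x')\}$ in suitable coordinates, where $g$ has Lipschitz constant $L$. Take a small ball about $x_0$, and the part of the cone $\{z_d>L|z'|\}$ inside a small ball about $0$.

Cover $\overline D$ by finitely many such $U_i$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ on $D$, and $\rho_i\in C_c^\infty(Z_i)$ with $\int\rho_i=1$. Extend $f$ by zero and set
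\[
P_tf(x)=\sum_i\chi_i(x)\int\rho_i(z)\bigl(f(x)-\Delta_{tz}^{2m}f(x)\bigr)\de z.
\]
By \eqref{eq:cone}, on $D$ we have $f-P_tf=\sum_i\chi_i\int\rho_i(z)\Delta^{2m}_{tz,D}f\de z$. This gives \eqref{eq:J}.

The term $f(x)$ cancels in the definition of $P_tf$. Hence $P_tf$ is a fixed linear combination of the functions
\[
\chi_i(x)\,(kt)^{-d}\int_D\rho_i\Bigl(\frac{y-x}{kt}\Bigr)f(y)\de y,\qquad1\le k\le2m.
\]
These lie in $C_c^\infty(\R^d)$. Since $t\le1$, Leibniz's rule and Young's inequality give $\norm{\partial^\alpha P_tf}_{\R^d}\le Ct^{-|\alpha|}\norm{f}_D$ for $|\alpha|\le2m$. This implies \eqref{eq:B}, because $\norm{\Delta_h^nv}_{\R^d}\le\norm{(h\cdot\nabla)^nv}_{\R^d}$ for smooth $v$ by the fundamental theorem of calculus.
\end{proof}

\begin{lemma}\label{lem:main}
If $\phi\in L^1(\R^d)$ and $\int\phi\neq0$, then $\norm{u}_{\Vm}\le C\norm{u}_{\Bs(D)}$ for all $u\in\Bs(D)$.
\end{lemma}

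\begin{proof}
Multiplying $\phi$ by a nonzero constant only rescales the norm of $\Vm$, so assume $\int\phi=1$. For $0<\eps\le\sigma_{\max}$ and $0<t\le1$, put
\[
Q_tf=\phi_{\eps t}*P_tf,\qquad\eta(\eps)=\int|\phi(z)|\min(1,\eps|z|)\de z.
\]
Then, with $C$ independent of $\eps$, $t$ and $\tau>0$,
\begin{align}
\norm{f-Q_tf}_D&\le Cw_{2m}(f,t)+C\eta(\eps)\norm{f}_D,\label{eq:QJ}\\
w_{2m}(Q_tf,\tau)&\le C(\tau/t)^{2m}\norm{f}_D.\label{eq:QB}
\end{align}
Indeed, $Q_tf-P_tf=\int\phi(z)\Delta^1_{-\eps tz}P_tf\de z$, and \eqref{eq:B} with $n=0$ and $n=1$ gives $\norm{\Delta^1_{-\eps tz}P_tf}_{\R^d}\le C\min(1,\eps|z|)\norm{f}_D$. With \eqref{eq:J}, this proves \eqref{eq:QJ}. Since differences commute with convolution, \eqref{eq:B} with $n=2m$ proves \eqref{eq:QB}.

Let $0<q\le1/2$. By dominated convergence we can choose $\eps$ with $\eta(\eps)\le q^m$. Define functions on $D$ by
\[
r_0=u,\qquad r_{j+1}=r_j-Q_{q^j}r_j,\qquad\text{so that}\quad r_j=u-\sum_{i<j}Q_{q^i}r_i.
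\]
Apply \eqref{eq:QJ} to $r_j$, and bound $w_{2m}(r_j,q^j)$ by the last formula and \eqref{eq:QB}:
\begin{equation}\label{eq:recursion}
\begin{aligned}
\norm{r_{j+1}}_D
&\le C\Bigl(w_{2m}(u,q^j)+\sum_{i<j}q^{2m(j-i)}\norm{r_i}_D+q^m\norm{r_j}_D\Bigr)\\
&\le C_0\Bigl(w_m(u,q^j)+\sum_{i\le j}q^{m(j+1-i)}\norm{r_i}_D\Bigr).
\end{aligned}
\end{equation}
The second line uses \eqref{eq:moduli} and $2(j-i)\ge j+1-i$ for $i<j$. The constant $C_0$ depends on neither $q$ nor $\eps$. As $m>s$, we can now fix $q$, and with it $\eps$, so that $C_0\sum_{l\ge1}q^{(m-s)l}\le1/2$.

Multiply \eqref{eq:recursion} by $q^{-(j+1)s}$ and sum over $0\le j<J$. The finite sum $S_J=\sum_{j=0}^Jq^{-js}\norm{r_j}_D$ satisfies
\[
S_J\le\norm{u}_D+C_0q^{-s}\sum_{j\ge0}q^{-js}w_m(u,q^j)+\tfrac12S_J.
\]
In the middle sum, the term $j=0$ is at most $2^m\norm{u}_D$. By monotonicity, each other term is at most $C\int_{q^j}^{2q^j}t^{-s-1}w_m(u,t)\de t$, and the intervals $(q^j,2q^j)$, $j\ge1$, are disjoint subsets of $(0,1)$. Therefore
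\[
\sum_{j\ge0}q^{-js}\norm{r_j}_D\le C\norm{u}_{\Bs(D)}.
\]
In particular $r_j\to0$, so $u=\sum_jQ_{q^j}r_j$ in $L^1(D)$. Put $\sigma_j=\eps q^j\le\sigma_{\max}$ and
\[
\mu=\sum_{j\ge0}\sigma_j^{-s}\,(P_{q^j}r_j)(y)\de y\otimes\delta_{\sigma_j}.
\]
By \eqref{eq:B} with $n=0$, we have $\norm{\mu}_{M(\Omega)}\le C\eps^{-s}\sum_jq^{-js}\norm{r_j}_D\le C\norm{u}_{\Bs(D)}$. The $j$th term of $\mu$ represents $Q_{q^j}r_j$, so \eqref{eq:synthesis} gives $u_\mu=u$ on $D$.
\end{proof}

\begin{lemma}\label{lem:atom}
If $\phi\in L^1(\R^d)\cap L^p(\R^d)$ is continuous and $s\ge d(1-1/p)$, then $\norm{u}_{\Va}\le\norm{u}_{\Vm}$ for all $u\in\Vm$.
\end{lemma}

\begin{proof}
Since $\overline D$ is compact, $\omega\mapsto\varphi(\cdot;\omega)$ is continuous into $C(\overline D)$, and hence into $X$. By scaling, its $X$-norm is at most $\sigma_{\max}^{s-d+d/p}\norm{\phi}_{L^p(\R^d)}$. So it is Bochner integrable in $X$ against each $\mu\in M(\Omega)$, and its integral is $u_\mu|_D$ by Fubini's theorem. If $\norm{\mu}_{M(\Omega)}\le1$, then every $\ell\in X^*$ satisfies
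\[
\ell(u_\mu)=\int_\Omega\ell(\varphi(\cdot;\omega))\de\mu(\omega)\le\sup_{\omega\in\Omega}|\ell(\varphi(\cdot;\omega))|=\sup_{f\in\cA}\ell(f).
\]
By the Hahn--Banach theorem, $u_\mu$ lies in the closed convex set $\overline{\cA}$. The claim follows by homogeneity.
\end{proof}

\begin{lemma}\label{lem:besov}
If $\phi\in L^p(\R^d)\cap\Bs(\R^d)$, then $\norm{u}_{\Bs(D)}\le C\norm{u}_{\Va}$ for all $u\in\Va$.
\end{lemma}

\begin{proof}
Let $W(t)=\sup_{|h|\le t}\norm{\Delta_h^m\phi}_{\R^d}$. A change of variables gives
\begin{equation}\label{eq:scaling}
\sup_{|h|\le t}\norm{\Delta_h^m\varphi(\cdot;\omega)}_{\R^d}=\sigma^sW(t/\sigma).
\end{equation}
Thus every feature, and hence every element of $\cA$, has $\Bs(D)$-norm at most
\[
K=\sigma_{\max}^s\norm{\phi}_{\R^d}+\int_0^\infty t^{-s-1}W(t)\de t.
\]
This is finite because $\phi\in\Bs(\R^d)$ and $W\le2^m\norm{\phi}_{\R^d}$. Let $f_n\in\cA$ converge to $f$ in $X$. As $D$ is bounded, they also converge in $L^1(D)$, so $w_m(f_n,t)\to w_m(f,t)$ for every $t$ by \eqref{eq:moduli}. Fatou's lemma in \eqref{eq:besov} gives $\norm{f}_{\Bs(D)}\le K$, and homogeneity finishes the proof.
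\end{proof}

Lemmas~\ref{lem:main}, \ref{lem:atom} and \ref{lem:besov} give the continuous embeddings
\[
\Bs(D)\hookrightarrow\Vm\hookrightarrow\Va\hookrightarrow\Bs(D),
\]
which prove Theorem~\ref{thm}.\qed

\end{document}
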